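\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\Gh}{\widehat{\mathcal G}}
\newcommand{\Ph}{\widehat P}
\newcommand{\ns}{n_{\ast}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{center}
{\large\bf Semi-supervised Estimation of Event Rate under Informative Double Censoring: The Minimax Exponent for Diffusion Covariates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In electronic health record (EHR) data, disease onset and its risk factors are seen only between a patient's entry into a health system and exit from it, and accurate onset times are known only for the few charts that are reviewed. Semi-supervised methods for such doubly-censored data assume that entry and exit are independent of health. We study what can be learned when they depend on a covariate process that is itself hidden before entry. The covariate is a diffusion-type process on a torus of any fixed dimension. It has a known smooth diffusion matrix and is recorded continuously during follow-up. Its drift and the hazard of onset are unknown smooth functions, assumed to be the same before, during and after follow-up. No parametric model is placed on entry or exit. We require that all patients enter by age $\tau$, that the entry and at-risk densities are smooth, and that the latter is bounded away from zero. Suppose there are $n$ randomly labeled and $N$ unlabeled records, and a surrogate outcome that is wrong with probability at most $\eta\in[1/n,1]$. We prove that the minimax mean squared error for the survival rate at age $t\in(0,\tau]$ is
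\[
\Big(\frac{\eta}{n}+\frac1{n+N}\Big)^{t/\tau+o(1)} .
\]
Under independent censoring the exponent one is attainable. The upper bound is achieved by a cross-fitted estimator based on optional stopping and a Carleman estimate. The lower bound holds even for covariate-dependent entry that no test can distinguish from independent entry.
\end{abstract}

\section{Introduction}

An electronic health record (EHR) follows a patient over a window of ages. Disease onset before the window is left-censored, and onset after it is right-censored. The true outcome must be found by chart review, whereas an error-prone surrogate, such as the date of the first diagnostic code, is available for everyone. Wang, Zhou, Cai and Wang (2023) proposed the SEEDS estimator, which combines the two sources to estimate the survival function at the root-$n$ rate. They assume that the window is independent of the onset time and of the covariate processes, and they name covariate-dependent censoring as an open direction. Zhou, Wang and Wang (2026) raise the same problem for regression.

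The type 2 diabetes study of Wang et al.\ (2023), with 1,613 reviewed charts among 115,236 patients, illustrates the difficulty. Weight and blood glucose affect the onset of diabetes. They may also affect the age at which a person first seeks care, and they are not recorded before that age. One therefore cannot regress entry on the covariates to obtain inverse probability weights. Nor can one directly average an imputation model over the people who have not yet entered, since their covariates are missing.

The classical theory of doubly-censored data assumes independent censoring (Turnbull, 1974; Gu and Zhang, 1993). Right censoring that depends on time-varying covariates is well understood, because the history that drives it is observed (Robins and Rotnitzky, 1992; Maltzahn, Luk\'ats and R{\o}ysland, 2026). Dependent entry and inspection times have been treated when observed baseline covariates explain the dependence (Wang, Ying and Xu, 2022; Morenz, Wolock and Carone, 2024; Li and Li, 2025). Semi-supervised methods are available for current status labels (Ahuja et al., 2023) and for general means (Angelopoulos et al., 2023). We know of no minimax theory, supervised or semi-supervised, for entry driven by a process that is unobserved before entry.

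In this paper we give such a theory for diffusion-type covariates on a torus with a known diffusion matrix. Independence is replaced by the assumption that the covariate drift and the hazard of onset, given the current covariate value, are the same before, during and after follow-up. In a Markov model this allows entry and exit to be arbitrary stopping times. Suppose that everyone enters by age $\tau$, and that the surrogate is wrong with probability at most $\eta\in[1/n,1]$. With $n$ labeled and $N$ unlabeled records, define the effective sample size $\ns$ by
\begin{equation}\label{ns}
\frac1{\ns}=\frac{\eta}{n}+\frac1{n+N}.
\end{equation}
Under boundedness, overlap and smoothness conditions, we show that the minimax mean squared error for the survival rate at age $t\in(0,\tau]$ is $\ns^{-t/\tau+o(1)}$. Informative entry thus leaves the event rate estimable at a polynomial rate, but the exponent is proportional to the age of interest. Once the smoothness exceeds a threshold set by the dimension, the exponent depends on neither of them. Surrogates and unlabeled records act only through $\ns$.

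The reason is that the people who have not yet entered obey a heat equation that must be solved backwards from age $\tau$. Backward uniqueness for such equations is classical (Lions and Malgrange, 1960). So is the stability exponent $t/\tau$ for a known self-adjoint generator, which follows from logarithmic convexity (see Agmon and Nirenberg, 1967). Statistical recovery of the initial condition for a known heat equation has been studied by Mair and Ruymgaart (1996) and Knapik, van der Vaart and van Zanten (2013). Our problem differs in three ways. The generator is not self-adjoint, and the usual convexity argument then gives a smaller exponent. The generator is also unknown and can be estimated only at a nonparametric rate. Finally, the target is a total mass, so it is not evident that the instability affects it at all.

Section~\ref{method} sets out the model, the estimator and its risk bound. Section~\ref{opt} gives the matching lower bound, and Section~\ref{disc} discusses limitations. Regularity conditions and proofs are in the Appendix.

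\section{Proposed estimation method}\label{method}

Let $T\in[0,\infty]$ be the age at onset, measured from a fixed origin. The entry and exit ages satisfy $0\le L\le U\le\tau$. Put $X=\max\{L,\min(T,U)\}$, and let $\delta=1,2,3$ according as $L<T\le U$, $T>U$ or $T\le L$. The covariate process $V$ takes values in $\TT=\mathbb R^d/\mathbb Z^d$, $d\ge1$. A reviewed record is
\[
O=\big(L,U,\{V_s:L\le s\le U\},X,\delta\big).
\]
The surrogate record $O^*$ has $(X,\delta)$ replaced by a pair $(X^*,\delta^*)\in[L,U]\times\{1,2,3\}$, of which we assume only that
\begin{equation}\label{eta}
\Pr\{(X^*,\delta^*)\ne(X,\delta)\}\le\eta .
\end{equation}
Here $\eta\in[1/n,1]$ is given, and $\eta=1$ is no restriction. Among $n+N$ independent and identically distributed patients, we observe $O_i^*$ for all $i$ and $O_i$ for $i\le n$. The target is $S(t)=\Pr(T>t)$ for a fixed $t\in(0,\tau]$.

We assume that $T,L,U$ are stopping times of some filtration, which may contain unobserved information. On $[0,T\wedge\tau]$ and on $[L,U]$, the covariate is adapted and satisfies
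\begin{equation}\label{sde}
\mathrm dV_s=\{\dv a(V_s)+b^\sharp_s\}\dd s+\{2a(V_s)\}^{1/2}\dd W_s .
\end{equation}
Here $W$ is a Brownian motion, $b^\sharp$ is predictable, $a$ is a known matrix function, and $(\dv a)_i=\sum_j\partial_ja_{ij}$. We write $\mathrm dB_s=\mathrm dV_s-\dv a(V_s)\dd s$. Onset has a predictable intensity $I(T\ge s)\lambda^\sharp_s$ on $(0,\tau]$. Nothing is assumed about $V$ between onset and a later entry.

Our assumption on censoring is that there are functions $b$ and $\lambda$ such that, for almost every $s$,
\begin{equation}\label{rep}
E\big[(b^\sharp_s,\lambda^\sharp_s)\mid V_s,\ T\ge s,\ \mathcal E\big]=\big(b_s(V_s),\lambda_s(V_s)\big)
\end{equation}
for each of the three events $\mathcal E=\{s\le L\}$, $\{L<s\le U\}$, $\{U<s\}$. This covers two cases of interest.
\begin{itemize}
\item The window is independent of the health process, as in Wang et al.\ (2023). No Markov property is needed, and $b,\lambda$ are marginal rates in the sense of Gy\"ongy (1986) and Datta and Satten (2001).
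\item Before onset, $b^\sharp_s=b_s(V_s)$ and $\lambda^\sharp_s=\lambda_s(V_s)$. Then \eqref{rep} holds for all stopping times $L$ and $U$. Entry may depend on the whole unobserved past, and it may be triggered by onset itself.
\end{itemize}

We use the following measures, and denote their densities by the same letters:
\begin{align*}
p_s(\mathrm dv)&=\Pr(T>s,\,V_s\in\mathrm dv), & q_s(\mathrm dv)&=\Pr(T>s,\,L\le s,\,V_s\in\mathrm dv),\\
\mu_s&=p_s-q_s, & \pi_s(\mathrm dv)&=\Pr(L<s\le U\wedge T,\,V_s\in\mathrm dv).
\end{align*}
Thus $\pi_s$ describes the patients at risk under observation. The measure $\mu_s$ describes the event-free people who have not yet entered, and $\mu_\tau=0$. The entry measure $\nu$ is defined by $\nu(f)=E\{I(T>L)f_L(V_L)\}$. For estimation we assume that it has a density $\nu^0(v)$ at age zero and a density $\nu^1_s(v)$ on $(0,\tau]\times\TT$. We write $\ip pf=\int f\dd p$.

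\subsection{Step 1: Estimation of the rates inside the window}

For a function $F$ of a record, let
\begin{equation}\label{mean}
\MM F=\frac1n\sum_{i=1}^n\{F(O_i)-F(O_i^*)\}+\frac1{n+N}\sum_{i=1}^{n+N}F(O_i^*).
\end{equation}
This is the difference estimator used in prediction-powered inference (Angelopoulos et al., 2023), and it is unbiased for $EF(O)$. For a bounded function $f$, the quantities
\begin{equation}\label{four}
\int_L^Xf_s(V_s)\dd s,\qquad \int_L^Xf_s(V_s)\dd B_s,\qquad I(\delta=1)f_X(V_X),\qquad I(\delta\ne3)f_L(V_L)
\end{equation}
have means $\iint f\pi$, $\iint f\pi b$, $\iint f\pi\lambda$ and $\nu(f)$.

Divide each axis of $[0,\tau]\times\TT$ into $J=\lceil\ns^{1/(2\beta+2d+2)}\rceil$ equal parts, where $\beta$ is the smoothness index in Condition C4 of the Appendix. Use \eqref{mean} and \eqref{four} to estimate the $L^2$ projections of $\pi,\pi b,\pi\lambda,\nu^0,\nu^1$ on piecewise polynomials of degree at most $\lfloor\beta\rfloor$ in each coordinate. Then choose $(\hat\pi,\hat b,\hat\lambda,\hat\nu^0,\hat\nu^1)$ from a fixed countable dense subset of the tuples that obey the bounds in C4. The choice should minimize, to within $1/\ns$, the uniform distance from $(\hat\pi,\hat\pi\hat b,\hat\pi\hat\lambda,\hat\nu^0,\hat\nu^1)$ to the projection estimates.

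\subsection{Step 2: Reconstruction of the population outside the window}

Let $Af=-\dv(a\nabla f)$, and let $\Gh_sf=-Af+\hat b_s\cdot\nabla f-\hat\lambda_sf$ be the fitted generator. The backward equation is
\begin{equation}\label{back}
(\partial_s+\Gh_s)h_s=0 .
\end{equation}
For $s\le r$, let $\Ph_{s,r}f$ be the value at age $s$ of the solution that equals $f$ at age $r$.

In the Markov case with correct rates, $I(T>s)h_s(V_s)$ is a martingale for any solution $h$ of \eqref{back} on $[0,\tau]$. Optional stopping gives $\nu(h)=\ip{p_t}{h_t}$ whatever the entry rule. A solution with $h_t=1$ would therefore express $S(t)$ as an observable mean. In general there is none, since \eqref{back} is ill-posed from $t$ to $\tau$, so we use an approximation. Put $u_s=\Ph_{s,t}1$ for $s\le t$ and $u_s=0$ for $s>t$. Given $K\ge0$, let $h$ minimize, to within one, the convex criterion
\begin{equation}\label{crit}
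\sup_{0\le s\le\tau}e^{-K(s-t)}\|h_s-u_s\|_{C^1}
\end{equation}
over classical solutions of \eqref{back} on $[0,\tau]$. Here $\|f\|_{C^1}=\|f\|_\infty+\|\nabla f\|_\infty$. Write $k=h-u$.

\begin{theorem}\label{ident}
Assume \eqref{sde}, \eqref{rep} and Conditions C1--C2 (bounded intensities, Lipschitz rates, and follow-up at all ages and covariate values). Then the law of $O$ determines $b$, $\lambda$ and $S(t)$ for every $t\in(0,\tau]$. If $h$ is computed from the true $b$ and $\lambda$, then for every $\eps>0$ and $K\ge0$,
\[
\big|S(t)-E\{I(\delta\ne3)h_L(V_L)\}\big|\le C_\eps e^{-K(t-\eps)} .
\]
\end{theorem}

To correct for the error in the fitted rates we also need estimates of $q$ and $\mu$. Let $\Ph^*_{s,r}$ be the adjoint of $\Ph_{s,r}$, and put
\[
\tilde q_r=\Ph^*_{0,r}\hat\nu^0+\int_0^r\Ph^*_{s,r}\hat\nu^1_s\dd s,\qquad
\tilde\mu_r=\Ph^*_{0,r}\tilde p_0-\tilde q_r .
\]
The initial sub-probability density $\tilde p_0$ is chosen to minimize $\|\tilde\mu_\tau\|_1$ to within $1/\ns$. This reflects the fact that nobody is still waiting to enter at age $\tau$. Let $\hat q$ and $\hat\mu$ be $\tilde q$ and $\tilde\mu$ truncated to $[0,C_0]$, where $C_0$ is the density bound in Condition C3.

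\subsection{Cross-fitting method}

Define the weights $w^0=(\hat qu-\hat\mu k)/\hat\pi$ and $w^1=(\hat q\nabla u-\hat\mu\nabla k)/\hat\pi$, and the score
\begin{equation}\label{score}
\begin{split}
\widehat F(O)={}&I(\delta\ne3)h_L(V_L)+\int_L^Xw^1_s(V_s)\cdot\{\mathrm dB_s-\hat b_s(V_s)\dd s\}\\
&-I(\delta=1)w^0_X(V_X)+\int_L^Xw^0_s(V_s)\hat\lambda_s(V_s)\dd s .
\end{split}
\end{equation}
The first term uses the left censoring label. The other terms are weighted residuals, in the spirit of Robins and Rotnitzky (1992) and of the marginal weights of Kallus and Uehara (2020).

Take $K=(\log\ns)/(2\tau)$, and split both the labeled and the unlabeled records into two halves. Carry out Steps 1 and 2 on one half, and compute $\MM\widehat F$ on the other. Exchange the halves and average the two results, as in Chernozhukov et al.\ (2018). Call the average $\widehat S(t)$.

Let $\mathcal P_\eta$ be the class of laws that satisfy \eqref{eta}--\eqref{rep} and Conditions C1--C4. These conditions require bounded intensities and densities, an at-risk density bounded below, and H\"older smoothness $\beta>d+1$.

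\begin{theorem}\label{upper}
For every $t\in(0,\tau]$ and $\eps>0$ there is a constant $C$ such that, for all $n\ge4$, $N\ge0$ and $\eta\in[1/n,1]$,
\[
\sup_{P\in\mathcal P_\eta}E_P\{\widehat S(t)-S(t)\}^2\le C\,\ns^{-t/\tau+\eps}.
\]
\end{theorem}

For comparison, under independent censoring $S(t)$ is the ratio of the means of $I(L<t\le U,\,T>t)$ and $I(L<t\le U)$. Estimating both by \eqref{mean} gives an error of order $\ns^{-1/2}$.

\section{Optimality of the exponent}\label{opt}

The next theorem shows that the loss relative to independent censoring is unavoidable. It occurs even without early exit and with known dynamics before onset.

\begin{theorem}\label{lower}
Let $a$ satisfy C1, let $t\in(0,\tau]$, and let the constant $C_0$ defining $\mathcal P_\eta$ be sufficiently large. Take any sequences $N=N_n\ge0$ and $\eta=\eta_n\in[1/n,1]$. For all large $n$ there are $P_0,P_1\in\mathcal P_\eta$ with the following properties.
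\begin{itemize}
\item[(i)] Under both laws $T>0$, $U=\tau$, and the process before onset is Markov with the same rates $b$ and $\lambda$, which do not depend on $n$.
\item[(ii)] Under $P_0$, the window is independent of $T$, $V$ and the surrogate onset time. The law of $(T,V,L,U)$ does not depend on $n$.
\item[(iii)] Under $P_1$, given $V_0$, the entry age is independent of $T$ and of the covariate path before $T$.
\item[(iv)] The total variation distance between the two laws of the entire data set tends to zero.
\item[(v)] $S_{P_1}(t)-S_{P_0}(t)=\ns^{-t/(2\tau)+o(1)}$.
\end{itemize}
\end{theorem}

Le Cam's two-point inequality and Theorem~\ref{upper} now give the main result.

\begin{corollary}\label{main}
Under the assumptions of Theorem~\ref{lower}, as $n\to\infty$,
\[
\inf_{\widetilde S}\ \sup_{P\in\mathcal P_\eta}E_P\{\widetilde S-S(t)\}^2=\Big(\frac\eta n+\frac1{n+N}\Big)^{t/\tau+o(1)},
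\]
where the infimum is over all estimators.
\end{corollary}

If $\eta$ stays bounded away from zero, then $\ns\asymp n$, and no number of unlabeled records improves the exponent.

Theorem~\ref{lower} also shows that a preliminary test of independence cannot protect root-$n$ inference. Take $\eta=1$ and $t<\tau$, and consider any interval that has length $O_p(n^{-1/2})$ and asymptotic coverage $1-\alpha$ under $P_0$. By (iv) and (v), its coverage under $P_1$ is at most $\alpha+o(1)$. Yet no test of $P_0$ has asymptotic power above its level against $P_1$.

\section{Discussion}\label{disc}

In the diffusion model studied here, independence between censoring and health is not needed for consistent estimation. Dropping it raises the attainable mean squared error $1/\ns$ to the power $t/\tau$. The loss is greatest at young ages, because those who enter late reveal little about their covariates long before.

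Several restrictions remain. The torus avoids boundary and tail effects, and we have not treated unbounded covariates. The diffusion matrix is taken as known and free of age, and the covariate is recorded continuously during follow-up. Assumption \eqref{rep} can fail if entering care changes the course of disease, or if the last visit anticipates future health. As in Wang et al.\ (2023), the target population consists of people who eventually enter. Condition \eqref{eta} gives no credit to a surrogate date that is close but not exact.

The results concern exponents only. We have not determined the factor $\ns^{o(1)}$ or the smallest admissible $\beta$, and we have not studied the estimator numerically.

\appendix
\section*{Appendix}
\section{Proofs of the theoretical results}

The regularity conditions are as follows.
\begin{itemize}
\item[C1] The matrix $a(v)$ is symmetric, positive definite and infinitely differentiable on $\TT$. Also $|b^\sharp|\le C_0$ and $0\le\lambda^\sharp\le C_0$.
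\item[C2] The functions $b$ and $\lambda\ge0$ are Lipschitz on $[0,\tau]\times\TT$, and the measure $\pi_s(\mathrm dv)\dd s$ has full support there.
\item[C3] Each $p_s$ has a density bounded by $C_0$, and $\nu$ has the densities $\nu^0,\nu^1$ described in Section~\ref{method}.
\item[C4] For a given $\beta>d+1$, the functions $\pi,b,\lambda,\nu^1$ on $[0,\tau]\times\TT$ and $\nu^0$ on $\TT$ have H\"older norm of order $\beta$ at most $C_0$. Also $\pi\ge1/C_0$ and $\lambda,\nu^0,\nu^1\ge0$.
\end{itemize}
Constants $C$ may depend on $a,d,\tau,t,\beta,C_0$, on the Lipschitz bounds, and on $\eps$ where it appears. They never depend on $K,n,N,\eta$. By Girsanov's theorem, the same version of each It\^o integral over the window serves for all laws that satisfy C1.

We extend $\hat b$ and $\hat\lambda$ to all real ages, keeping them constant in $s$ outside $[0,\tau]$. Let $\mathcal I=(-1,\tau+1)$. We use three groups of standard facts.
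\begin{itemize}
\item[F1] For Lipschitz $\hat b$ and $\hat\lambda\ge0$, equation \eqref{back} has a unique classical solution for smooth terminal data, and weak solutions are classical in the interior. The operator $\Ph_{s,r}$ has a kernel. For $s<r$ in $\mathcal I$,
\[
\|\Ph_{s,r}f\|_\infty\le\|f\|_\infty,\qquad \|\nabla\Ph_{s,r}f\|_\infty\le C(r-s)^{-1/2}\|f\|_\infty,
\]
and $\|\Ph_{s,r}f\|_{C^1}\le C_\eps\|f\|_2$ when $r-s\ge\eps/2$ (Lady\v zenskaja et al., 1968, Chapters III--IV).
\item[F2] The operator $\Lambda=(1+A)^{1/2}$ is pseudodifferential of order one (Seeley, 1967). The commutator of scalar pseudodifferential operators of orders $j$ and $j'$ has order $j+j'-1$. Operators of order zero are bounded on every Sobolev space. By Egorov's theorem, conjugation by $e^{i\xi\Lambda}$ preserves the order. All bounds are uniform over bounded sets of symbols and bounded $\xi\in\mathbb R$ (Taylor, 1981).
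\item[F3] The operator $A$ has real orthonormal eigenfunctions $\psi_0=1,\psi_1,\ldots$, with eigenvalues $0=\kappa_0<\kappa_1\le\cdots$. By Weyl's law $\kappa_j\sim cj^{2/d}$. By elliptic regularity each $C^m$ norm of $\psi_j$ grows at most polynomially in $\kappa_j$.
\end{itemize}

The first lemma is a Carleman estimate. Its weight may be arbitrarily close to linear however large the drift is, and this is what gives the sharp exponent. The proof adapts the averaging method that Weinstein (1977) and Sj\"ostrand (2000) used in spectral theory.

\begin{lemma}\label{carleman}
Let $\hat b$ be a vector field whose supremum and Lipschitz constant are at most $C_1$, and let $c$ be a function with $|c|\le C_1$. For $\eps\in(0,1/4)$ put $\varphi(s)=K(s+\eps s^2/2)$. There are $C$ and $K_0$, depending only on $a,\tau,C_1,\eps$, such that for $K\ge K_0$ and $x\in C_c^\infty(\mathcal I\times\TT)$,
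\[
\|e^\varphi x\|\le C\,\|e^\varphi\mathcal Qx\|,\qquad \mathcal Q=\partial_s+A+\hat b\cdot\nabla+c,
\]
where $\|\cdot\|$ is the norm of $L^2(\mathcal I\times\TT)$.
\end{lemma}

\noindent\textbf{Proof.} We work with complex-valued functions. Let $R\ge1$ and $\vartheta>0$ be chosen later. Until the last line, $C$ is independent of $R,\vartheta,\eps$, while $C'$ may depend on $R$ and $\vartheta$.

\emph{Averaging the drift.} Mollify $\hat b$ in $(s,v)$ to obtain $b^\circ$ with $|\hat b-b^\circ|\le\vartheta$. It has the same supremum and Lipschitz bounds as $\hat b$, and each higher derivative is bounded in terms of $\vartheta$ and $C_1$. At each age put
\[
\Theta=b^\circ\cdot\nabla+\tfrac12\dv b^\circ,\qquad \Theta(\xi)=e^{i\xi\Lambda}\Theta e^{-i\xi\Lambda}.
\]
These operators are antisymmetric and of order one. Since $e^{i\xi\Lambda}$ is unitary and commutes with $\Lambda$, we have $\|\Theta(\xi)\Lambda^{-1}\|_{\rm op}\le C$. Define
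\[
\bar\Theta=\frac1R\int_0^R\Theta(\xi)\dd\xi,\qquad \Xi=\int_0^R\Big(1-\frac\xi R\Big)\Theta(\xi)\dd\xi,\qquad Z=\frac i2\,\Xi\Lambda^{-1}.
\]
Then $Z$ has order zero and $\|Z\|_{\rm op}\le CR$. From $\Theta'(\xi)=i[\Lambda,\Theta(\xi)]$ and integration by parts,
\begin{equation}\label{comm}
i[\Lambda,\bar\Theta]=\{\Theta(R)-\Theta\}/R,\qquad i[\Lambda,\Xi]=\bar\Theta-\Theta .
\end{equation}
Hence
\[
[A,Z]=\tfrac12\Lambda(\bar\Theta-\Theta)\Lambda^{-1}+\tfrac12(\bar\Theta-\Theta),
\]
which differs from $\bar\Theta-\Theta$ by an operator of order zero.

\emph{Conjugation.} The operators $e^{\theta Z}$ preserve smooth functions. Taylor's formula in $\theta$ gives
\begin{align*}
e^{-Z}Ae^Z&=A+[A,Z]+\int_0^1(1-\theta)e^{-\theta Z}\big[[A,Z],Z\big]e^{\theta Z}\dd\theta,\\
e^{-Z}\Gamma e^Z&=\Gamma+\int_0^1e^{-\theta Z}[\Gamma,Z]e^{\theta Z}\dd\theta,\qquad \Gamma\in\{\Theta,\Lambda,\partial_s\}.
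\end{align*}
By F2, all these integrals have operator norm at most $C'$. The case $\Gamma=\Lambda$ shows that
\[
\|e^{-Z}(\hat b-b^\circ)\cdot\nabla e^Zy\|\le C\vartheta e^{CR}\|\Lambda y\|+C'\|y\| .
\]
With $y=e^{\varphi}e^{-Z}x$ we therefore have
\begin{equation}\label{conj}
e^\varphi e^{-Z}\mathcal Qx=(\partial_sy+\bar\Theta y)+(A-\varphi')y+\mathcal Ry,\qquad
\|\mathcal Ry\|\le C\vartheta e^{CR}\|\Lambda y\|+C'\|y\| .
\end{equation}

\emph{The energy estimate.} Put $\mathcal N^2=\|(A-\varphi')y\|^2+\eps K\|y\|^2$. On $\mathcal I$ we have $0\le\varphi'\le(\tau+2)K$. So for $K\ge1$,
\begin{equation}\label{grad}
\|\Lambda y\|^2=\ip{(A-\varphi')y}{y}+\ip{(1+\varphi')y}{y}\le(\tau+4)\mathcal N^2/\eps .
\end{equation}
Integration by parts in $s$ gives $2\re\ip{\partial_sy}{(A-\varphi')y}=\eps K\|y\|^2$. Antisymmetry of $\bar\Theta$ and \eqref{comm} give
\[
\big|2\re\ip{\bar\Theta y}{(A-\varphi')y}\big|=\big|2\re\ip{[\Lambda,\bar\Theta]y}{\Lambda y}\big|\le\frac CR\|\Lambda y\|^2 .
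\]
Expand the square, drop the term $\|\partial_sy+\bar\Theta y\|^2$, and use \eqref{grad}. This yields
\[
\|(\partial_sy+\bar\Theta y)+(A-\varphi')y\|^2\ge\Big(1-\frac C{R\eps}\Big)\mathcal N^2 .
\]
First choose $R$ so that the right side is at least $\mathcal N^2/4$. Next use \eqref{grad} to choose $\vartheta$ so that $C\vartheta e^{CR}\|\Lambda y\|\le\mathcal N/8$. Finally choose $K_0\ge1/\eps$ so that $C'\|y\|\le\mathcal N/8$ for $K\ge K_0$. Then \eqref{conj} gives $\|y\|\le\mathcal N\le4e^{CR}\|e^\varphi\mathcal Qx\|$. Since $\|e^\varphi x\|\le e^{CR}\|y\|$, the lemma follows. \hfill$\square$

\medskip
The second lemma converts this estimate, by duality, into an approximate continuation of solutions in the ill-posed direction.

\begin{lemma}\label{extend}
Let $\hat b$ and $\hat\lambda\ge0$ be Lipschitz, $r\in(0,\tau]$, $K\ge0$ and $\eps>0$. Let $f$ be smooth with $|f|\le1$. Put $u_s=\Ph_{s,r}f$ for $s\le r$ and $u_s=0$ for $s>r$. There is a classical solution $h$ of \eqref{back} on $[0,\tau]$ such that $k=h-u$ satisfies, for $0\le s\le\tau$,
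\[
\|k_s\|_\infty\le Ce^{K(s-r)+\eps K},\qquad
\|\nabla k_s\|_\infty\le Ce^{K(s-r)+\eps K}\big(1+\|\nabla u_s\|_\infty\big).
\]
The constant $C$ does not depend on $r$, $K$ or $f$.
\end{lemma}

\noindent\textbf{Proof.} It suffices to take $\eps<1/4$ and to prove the bounds with $C_\tau\eps K$ in place of $\eps K$, where $C_\tau$ depends only on $\tau$. For $K\le K_0$ we can take $h=0$, so let $K\ge K_0$.

The formal adjoint of $\partial_s+\Gh_s$ is $-\mathcal Q$, with $c=\dv\hat b+\hat\lambda$. Let $\zeta(s)\in[0,1]$ be smooth, equal to one for $s\le r-2\eps$ and to zero for $s\ge r-\eps$, with $|\zeta'|\le2/\eps$. By Lemma~\ref{carleman}, the linear functional $e^\varphi\mathcal Qx\mapsto\ip{\zeta'u}{x}$ on real test functions is well defined and has norm at most $C\|e^{-\varphi}\zeta'u\|$. The Riesz representation theorem gives a function $z$ with
\[
(\partial_s+\Gh_s)z=-\zeta'u\ \text{ in distributions on }\mathcal I\times\TT,\qquad
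\|e^{-\varphi}z\|\le Ce^{-\varphi(r-2\eps)} .
\]
Then $h=z+\zeta u$ is square integrable and solves \eqref{back} in distributions. Moreover
\[
(\partial_s-A)h=-\dv(\hat bh)+(\dv\hat b+\hat\lambda)h\in L^2(\mathcal I;H^{-1}),
\]
so $h\in L^2_{\rm loc}(\mathcal I;H^1)$. Thus $h$ is a weak solution, and by F1 it is classical.

Duhamel's formula reads $z_s=\Ph_{s,s'}z_{s'}+\int_s^{s'}\Ph_{s,\xi}(\zeta'u)_\xi\dd\xi$. Average it over $s'\in[s+\eps/2,s+\eps]$ and apply F1. For $s\in[0,\tau]$ we obtain
\[
\|z_s\|_{C^1}\le Ce^{\varphi(s+\eps)-\varphi(r-2\eps)}+C\,I(s\ge r-3\eps)\le Ce^{K(s-r)+C_\tau\eps K}.
\]
Finally, $k=z+(\zeta-1)u$. The second term vanishes unless $r-2\eps\le s\le r$, and on that interval $1\le e^{K(s-r)+2\eps K}$. \hfill$\square$

\medskip
For $f=1$ and $r=t$ we have $u_s=1-\int_s^t\Ph_{s,\xi}\hat\lambda_\xi\dd\xi$ for $s\le t$, so $\|u_s\|_{C^1}\le C$ by F1. Lemma~\ref{extend} therefore bounds the minimum of \eqref{crit}. For every $\eps>0$, the function $k$ chosen in Step 2 satisfies
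\begin{equation}\label{kb}
\|k_s\|_{C^1}\le Ce^{K(s-t)+\eps K},\qquad0\le s\le\tau .
\end{equation}

\subsection{Proof of Theorem~\ref{ident}}

We first derive identities that hold for arbitrary fitted rates. Put
\[
D_sf=(b_s-\hat b_s)\cdot\nabla f-(\lambda_s-\hat\lambda_s)f .
\]
Let $u$ be a classical solution of \eqref{back} on $[0,r]$ with $u_r=f$, extended by zero after $r$. By It\^o's formula, $I(T>s)u_s(V_s)$ is, on $[0,r]$, a martingale plus the integral of
\[
I(T\ge s)\big[\{b^\sharp_s-\hat b_s(V_s)\}\cdot\nabla u_s(V_s)-\{\lambda^\sharp_s-\hat\lambda_s(V_s)\}u_s(V_s)\big].
\]
Take expectations of its increments over $(0,r]$ and over $(L\wedge r,r]$, and apply \eqref{rep}. This gives
\begin{align}
\ip{p_r}f&=\ip{p_0}{u_0}+\int_0^r\ip{p_s}{D_su_s}\dd s,\label{idp}\\
\ip{q_r}f&=\nu(u)+\int_0^r\ip{q_s}{D_su_s}\dd s.\label{idq}
\end{align}
Subtracting gives an identity for $\ip{\mu_r}f$. The same identity holds for any classical solution $h$ on $[0,\tau]$, with $\tau$ in place of $r$. Their difference is, with $k=h-u$,
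\begin{equation}\label{idmu}
\ip{\mu_r}f=\ip{\mu_\tau}{h_\tau}-\ip{p_0}{k_0}+\nu(k)-\int_0^\tau\ip{\mu_s}{D_sk_s}\dd s .
\end{equation}
Now take $r=t$ and $f=1$. Adding \eqref{idq} and \eqref{idmu}, and using $\mu_\tau=0$, we get
\begin{equation}\label{idS}
S(t)=\nu(h)-\ip{p_0}{k_0}+\int_0^\tau\big\{\ip{q_s}{D_su_s}-\ip{\mu_s}{D_sk_s}\big\}\dd s .
\end{equation}

By \eqref{four}, the law of $O$ determines $b$ and $\lambda$ almost everywhere with respect to $\pi_s(\mathrm dv)\dd s$. By C2 it determines them everywhere. With the true rates we have $D=0$, so \eqref{idS} and \eqref{kb} give the stated bound. Letting $K\to\infty$ identifies $S(t)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{upper}}

\subsubsection*{Moments of the semi-supervised mean}

Suppose $|F(O)|\vee|F(O^*)|\le\Phi$. We claim that, for $m\ge2$,
\begin{equation}\label{mom}
\|\MM F-EF(O)\|_{L^m(P)}\le C_m\,\ns^{-1/2+1/m}\|\Phi\|_{L^m(P)} .
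\end{equation}
Let $Y=F(O)-F(O^*)$, which is nonzero with probability at most $\eta$. For $j\in\{2,m\}$, H\"older's inequality and $\eta\ge1/n$ give
\[
E|Y|^j\le\eta^{1-j/m}(2\|\Phi\|_{L^m})^j\le\eta\,(2n^{1/m}\|\Phi\|_{L^m})^j .
\]
By Rosenthal's inequality, the centered mean of $n$ copies of $Y$ has $m$th absolute moment at most
\[
C_m\{(\eta/n)^{m/2}+\eta n^{1-m}\}\,n\|\Phi\|_{L^m}^m .
\]
The first term in braces is the larger, because $n\eta\ge1$. The second mean in \eqref{mean}, once centered, has $L^m$ norm at most $C_m(n+N)^{-1/2}\|\Phi\|_{L^m}$. Since $n\le2\ns$, this proves \eqref{mom}. The same bound holds on each half of the sample.

\subsubsection*{The error of Step 1}

Let $\Delta$ be $1/\ns$ plus the largest of the uniform errors of $\hat\pi,\hat b,\hat\lambda,\hat\nu^0,\hat\nu^1$. It is bounded by a constant.

On each box use tensor Legendre polynomials with supremum norm one. There are at most $CJ^{d+1}$ of these basis functions, and each has squared $L^2$ norm at least $J^{-d-1}/C$. For each of them, the functionals \eqref{four} have envelopes whose $L^m$ norms are at most $C_m$. For the stochastic integral, take the supremum over its upper limit in $[L,U]$, and use C1 and the Burkholder--Davis--Gundy inequality.

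The projections have uniform bias at most $CJ^{-\beta}$. The final minimization in Step 1 increases the error by at most a constant factor, apart from a term $C/\ns$, because $\hat\pi\ge1/C_0$. Hence \eqref{mom} gives
\[
\|\Delta\|_{L^m(P)}\le C_m\big\{J^{-\beta}+J^{(d+1)(1+1/m)}\ns^{-1/2+1/m}\big\}\le C_m\,\ns^{-\beta/(2\beta+2d+2)+2/m}.
\]
Since $\beta>d+1$, the exponent is below $-1/4$ for large $m$. Thus
\begin{equation}\label{pilot}
E\Delta^4\le C/\ns .
\end{equation}

\subsubsection*{The error of Step 2}

We condition on the training half. The fitted quantities satisfy \eqref{idp}--\eqref{idmu} with $D=0$ and with $(p_s,q_s,\mu_s,\nu)$ replaced by $(\Ph^*_{0,s}\tilde p_0,\tilde q_s,\tilde\mu_s,\hat\nu)$. Let $f$ range over smooth functions with $|f|\le1$. By F1 we have $|u|\le1$ and $\int_0^r\|\nabla u_s\|_\infty\dd s\le C$. So \eqref{idq} and \eqref{idp} give
\[
\|\tilde q_r-q_r\|_1\le C\Delta,\qquad\|\Ph^*_{0,\tau}p_0-p_\tau\|_1\le C\Delta .
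\]
Since $p_\tau=q_\tau$ and $p_0$ is a candidate for $\tilde p_0$, it follows that $\|\tilde\mu_\tau\|_1\le C\Delta$.

Next subtract \eqref{idmu} from its fitted version, using the $h$ and $k$ that Lemma~\ref{extend} supplies for $(r,f)$. We obtain
\[
|\ip{\tilde\mu_r-\mu_r}f|\le2\|k_0\|_\infty+C\Delta\Big\{\|h_\tau\|_\infty+\sup_s\|k_s\|_\infty+\int_0^\tau\|\nabla k_s\|_\infty\dd s\Big\}.
\]
By C3, truncation does not increase the $L^1$ errors. Therefore
\begin{equation}\label{muerr}
\|\hat q_r-q_r\|_1\le C\Delta,\qquad\|\hat\mu_r-\mu_r\|_1\le Ce^{-Kr+\eps K}(1+\Delta e^{K\tau}).
\end{equation}

\subsubsection*{Bias and variance}

From here on, $u,h,k$ are the functions of Step 2. By \eqref{four}, the conditional mean of the score is
\[
E\widehat F(O)=\nu(h)+\int_0^\tau\big\{\ip{\pi_s\hat q_s/\hat\pi_s}{D_su_s}-\ip{\pi_s\hat\mu_s/\hat\pi_s}{D_sk_s}\big\}\dd s .
\]
Subtracting \eqref{idS} gives
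\[
E\widehat F(O)-S(t)=\ip{p_0}{k_0}+\int_0^\tau\Big\{\Big\langle\frac{\pi_s\hat q_s}{\hat\pi_s}-q_s,D_su_s\Big\rangle-\Big\langle\frac{\pi_s\hat\mu_s}{\hat\pi_s}-\mu_s,D_sk_s\Big\rangle\Big\}\dd s .
\]
We have $\|D_sf\|_\infty\le C\Delta\|f\|_{C^1}$ and $|\pi/\hat\pi-1|\le C\Delta$. The growth $e^{Ks}$ in \eqref{kb} is cancelled by the decay $e^{-Ks}$ in \eqref{muerr}, and so
\[
|E\widehat F(O)-S(t)|\le Ce^{-Kt+2\eps K}(1+\Delta^2e^{K\tau}).
\]
Since $e^{K\tau}=\ns^{1/2}$, it follows from \eqref{pilot} that this conditional bias has $L^2(P)$ norm at most $Ce^{-Kt+2\eps K}$.

By \eqref{kb}, the functions $h,w^0,w^1$ are bounded by $Ce^{K(\tau-t)+\eps K}$. The Burkholder--Davis--Gundy inequality gives an envelope for $\widehat F(O)$ and $\widehat F(O^*)$ with $L^m$ norm of the same order. By \eqref{mom}, the conditional standard deviation of $\MM\widehat F$ is at most $C_m\ns^{1/m}e^{-Kt+\eps K}$.

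Finally, $e^{-Kt}=\ns^{-t/(2\tau)}$, while $\eps$ and $1/m$ can be arbitrarily small. This proves the bound for each half, and hence for their average. \hfill$\square$

\subsection{Proof of Theorem~\ref{lower}}

\subsubsection*{The dynamics and the law $P_0$}

Let $g_j=c_0e^{-\sqrt{\kappa_j}}$ and $g=1+\sum_{j\ge1}g_j\psi_j$. By F3, $g$ is smooth, and $\int g=1$. Define
\[
b=2a\nabla\log g,\qquad\lambda=1+Ag/g .
\]
Take $c_0>0$ small enough that $g$ and $\lambda$ lie in $[1/2,3/2]$. The generator is a Doob transform:
\[
-Af+b\cdot\nabla f-\lambda f=-g^{-1}A(gf)-f .
\]
Consequently an event-free density $gy$ at age zero evolves into $e^{-s}g\,e^{-sA}y$ at age $s$.

Let $\ell$ be the unit mass at zero plus Lebesgue measure on $(0,\tau]$, divided by $1+\tau$. Under $P_0$, let $V_0$ have density $g$. Let $V$ solve \eqref{sde} with $b^\sharp_s=b(V_s)$ on all of $[0,\tau]$, and let $T$ have hazard $\lambda(V_s)$ given the path. Draw $L\sim\ell$ independently, and set $U=\tau$.

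The event-free density at age $s$ is then $e^{-s}g$. Let $\sigma_s$ be the density of $\Pr(T\le s,V_s\in\mathrm dv)$. The measure $g^2\dd v$ is invariant for $V$, and $g\ge2g^2/3$. So $V_s$ has density at least $2g^2/3\ge1/6$. Since $\lambda\ge1/2$,
\begin{equation}\label{sick}
\sigma_s\ge(1-e^{-s/2})/6 .
\end{equation}

\subsubsection*{The law $P_1$}

Let $K=(\log\ns)/(2\tau)$, which tends to infinity. Let $\kappa_i$ be the smallest eigenvalue that is at least $K$, and $\kappa_j$ the smallest that is at least $2K$. By F3, $\kappa_i\sim K$ and $\kappa_j\sim2K$. Fix a nonzero smooth function $\chi^\circ\ge0$ supported in $(0,1)$, and put
\[
\rho_s=e^{-s}g\Big(e^{-\kappa_is}\frac{\psi_i}{g_i}-e^{-\kappa_js}\frac{\psi_j}{g_j}\Big),\qquad
\chi_s=e^{-K^{3/4}}\chi^\circ\{K(\tau-s)\}.
\]
Then $\rho_s$ is the evolution of $\rho_0$, and $\int\rho_s=e^{-s}(e^{-\kappa_is}-e^{-\kappa_js})$. In particular $\int\rho_0=0$. Any fixed number of derivatives of $\rho$ are bounded by $e^{C\sqrt K}$. Since $\chi_s=0$ for $s\le\tau-1/K$,
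\begin{equation}\label{small}
\sup_{s,v}|\chi_s\rho_s(v)|\le e^{-K^{3/4}+C\sqrt K}e^{-K\tau}=o(\ns^{-1/2}).
\end{equation}

Under $P_1$, let $L\sim\ell$ and $U=\tau$. Given $L=s$, let $V_0$ have density $g+\chi_s\rho_0$, which is a probability density for large $n$. Run the same dynamics as under $P_0$. Given $L=s$, the event-free density at age $r$ is $e^{-r}g+\chi_s\rho_r$.

For a patient with $T\le L=s$, redraw $V_L$ from the density proportional to $\sigma_s-\chi_s\rho_s$, and continue with the same diffusion. The model permits this, since it places no restriction on $V$ between onset and entry. The function $\sigma_s-\chi_s\rho_s$ is nonnegative by \eqref{sick} and \eqref{small}. Its integral is $P_1(T\le s\mid L=s)$. Hence $(L,V_L)$ has the same law under $P_0$ and $P_1$.

Include $L$ in the filtration at age zero. Then \eqref{sde} and \eqref{rep} hold under both laws, and so do (i) and (iii). Under $P_1$,
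\begin{align*}
p_s&=e^{-s}g+\frac{\rho_s\int_0^\tau\chi}{1+\tau}, &
\pi_s&=\frac{(1+s)e^{-s}g+\rho_s\int_0^s\chi}{1+\tau},\\
\nu^0&=\frac g{1+\tau}, &
\nu^1_s&=\frac{e^{-s}g+\chi_s\rho_s}{1+\tau}.
\end{align*}
The same formulas hold under $P_0$ with $\chi=0$. The terms involving $\chi$ tend to zero in every $C^m$ norm. So C1--C4 hold for a sufficiently large fixed $C_0$ and all large $n$. Also,
\[
S_{P_1}(t)-S_{P_0}(t)=\frac{\int_0^\tau\chi}{1+\tau}\,e^{-t}(e^{-\kappa_it}-e^{-\kappa_jt})=e^{-Kt+o(K)},
\]
which is (v).

\subsubsection*{The surrogate and the distance between the data laws}

It remains to define a surrogate onset time $T^*$, whose censored version is $(X^*,\delta^*)$, and to prove (iv). There are two cases.

Suppose first that $\eta/n<1/(n+N)$, so that $n+N<2\ns$. Take $T^*=T$. Given $L$, $V_L$ and $I(T>L)$, the rest of the record has the same law under $P_0$ and $P_1$. With respect to $\ell(\mathrm ds)\dd v$, the densities of $(L,V_L)$ on $\{T>L\}$ and on $\{T\le L\}$ are $e^{-s}g$ and $\sigma_s$ under $P_0$. Under $P_1$ they change by $\chi_s\rho_s$ and $-\chi_s\rho_s$. By \eqref{sick} and \eqref{small}, the chi-square divergence for one record is $o(1/\ns)$. There are fewer than $2\ns$ records, so (iv) follows.

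Now suppose that $\eta/n\ge1/(n+N)$, so that $1/\ns\le2\eta/n\le2\eta^2$. Under $P_0$, let $T^*=0$ with probability $\eta/2$, independently of everything else, and let $T^*=T$ otherwise. Under $P_1$, choose $T^*\in\{0,T\}$ by a randomization that depends only on $L$, $V_L$ and $I(T>L)$. We choose it so that the densities of $(L,V_L)$ are those in the last column:
\[
\begin{array}{l|c|c}
\text{type of patient} & P_0 & P_1\\ \hline
T>L,\ T^*=T & (1-\eta/2)e^{-s}g & (1-\eta/2)e^{-s}g\\
T>L,\ T^*=0 & (\eta/2)e^{-s}g & (\eta/2)e^{-s}g+\chi_s\rho_s\\
T\le L & \sigma_s & \sigma_s-\chi_s\rho_s
\end{array}
\]
By \eqref{small}, $|\chi_s\rho_s|=o(\eta)$ uniformly. So the entries are nonnegative, and the second row has mass at most $\eta$ for large $n$. Only that row gives a wrong surrogate outcome, so \eqref{eta} holds.

In both the second and the third row, the surrogate is left-censored and $V$ follows the same diffusion after entry. The sum of these two rows is the same under $P_0$ and $P_1$. Hence the unlabeled records have exactly the same law.

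For a labeled record, the conditional law given $L$, $V_L$ and the type is the same under both hypotheses. By the table, \eqref{sick} and \eqref{small}, its chi-square divergence is $o\{1/(\eta\ns)\}=o(1/n)$. This gives (iv).

In both cases $(T,V,T^*)$ is independent of $(L,U)$ under $P_0$, which proves (ii). \hfill$\square$

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Agmon, S. and Nirenberg, L. (1967). Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. \emph{Comm. Pure Appl. Math.} 20, 207--229.

Ahuja, Y., Liang, L., Zhou, D., Huang, S. and Cai, T. (2023). Semisupervised calibration of risk with noisy event times (SCORNET) using electronic health record data. \emph{Biostatistics} 24, 760--775.

Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I. and Zrnic, T. (2023). Prediction-powered inference. \emph{Science} 382, 669--674.

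Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21, C1--C68.

Gu, M. G. and Zhang, C.-H. (1993). Asymptotic properties of self-consistent estimators based on doubly censored data. \emph{Ann. Statist.} 21, 611--624.

Gy\"ongy, I. (1986). Mimicking the one-dimensional marginal distributions of processes having an It\^o differential. \emph{Probab. Theory Related Fields} 71, 501--516.

Kallus, N. and Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. \emph{J. Mach. Learn. Res.} 21(167), 1--63.

Knapik, B. T., van der Vaart, A. W. and van Zanten, J. H. (2013). Bayesian recovery of the initial condition for the heat equation. \emph{Comm. Statist. Theory Methods} 42, 1294--1313.

Lady\v zenskaja, O. A., Solonnikov, V. A. and Ural'ceva, N. N. (1968). \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society.

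Li, X. and Li, S. (2025). Efficient inference for time-to-event outcomes by integrating right-censored and current status data. arXiv:2508.10357.

Lions, J.-L. and Malgrange, B. (1960). Sur l'unicit\'e r\'etrograde dans les probl\`emes mixtes paraboliques. \emph{Math. Scand.} 8, 277--286.

Mair, B. A. and Ruymgaart, F. H. (1996). Statistical inverse estimation in Hilbert scales. \emph{SIAM J. Appl. Math.} 56, 1424--1444.

Maltzahn, N. N., Luk\'ats, G. D. and R{\o}ysland, K. (2026). Robust estimation of occupation probabilities for coarsened multistate processes. arXiv:2606.27952.

Morenz, E. R., Wolock, C. J. and Carone, M. (2024). Debiased machine learning for counterfactual survival functionals based on left-truncated right-censored data. arXiv:2411.09017.

Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In \emph{AIDS Epidemiology: Methodological Issues}, 297--331. Birkh\"auser.

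Seeley, R. T. (1967). Complex powers of an elliptic operator. \emph{Proc. Sympos. Pure Math.} 10, 288--307.

Sj\"ostrand, J. (2000). Asymptotic distribution of eigenfrequencies for damped wave equations. \emph{Publ. Res. Inst. Math. Sci.} 36, 573--611.

Taylor, M. E. (1981). \emph{Pseudodifferential Operators}. Princeton University Press.

Turnbull, B. W. (1974). Nonparametric estimation of a survivorship function with doubly censored data. \emph{J. Amer. Statist. Assoc.} 69, 169--173.

Wang, Y., Ying, A. and Xu, R. (2022). Doubly robust estimation under covariate-induced dependent left truncation. arXiv:2208.06836.

Wang, Y., Zhou, Q., Cai, T. and Wang, X. (2023). Semi-supervised estimation of event rate with doubly-censored survival data. arXiv:2311.02574.

Weinstein, A. (1977). Asymptotics of eigenvalue clusters for the Laplacian plus a potential. \emph{Duke Math. J.} 44, 883--892.

Zhou, J., Wang, E. and Wang, X. (2026). Semi-supervised method for risk prediction with doubly censored EHR data. arXiv:2605.08046.

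\endgroup
\end{document}
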